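# Fejer Algorithms with an Adaptive Step: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nurminski's convergence theorem for Fejer processes with adaptive stepsize control is shown to be false as stated, and a corrected version is given a short elementary proof. For a locally strong Fejer mapping and a bounded strong attractant of a nonempty set, all limit points lie in that set under any one of three conditions: the feasible set has an interior point, the step directions are bounded, or the mapping contracts the distance to the feasible set fast enough. None of these conditions is needed if the convex hull in the stepsize test is replaced by an arithmetic mean.

**Keywords:** Fejer processes, attractants, stepsize control, variational inequalities.

## INTRODUCTION

Fejer processes with attractants were studied in [1] for step multipliers that tend to zero and have a divergent sum. An adaptive rule was introduced in [2]: the multiplier is reduced when the convex hull of the recent directions comes close to the origin. The main theorem of [3] (Theorem 4 there) asserts that, under this rule, every limit point is stationary, provided that the Fejer mapping is locally strong and Lipschitz continuous and the attractant is bounded and upper semicontinuous. We know of no other proof of this assertion and of no earlier correction.

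**The assertion cannot be proved as printed, because it is false.** Section 4.1 gives a counterexample in the plane. Theorem 1 below adds no hypothesis to those used in [3] and shows that convergence can fail in only one degenerate way. Theorem 2 deduces the conclusion of [3] under any one of three additional conditions. One of them, boundedness of the directions, is an estimate of the kind used without justification in [3]. Theorem 3 obtains the conclusion with no additional condition, but for a modified stepsize test.

The argument in [3] relies on the convergence theory of [1], on five general Lyapunov-type conditions, and on semicontinuity of normal cones. The present proof uses none of these, and it does not require continuity of the mappings or boundedness of the iterates. A limit point outside the target set forces the multipliers to be summable, and so the process converges. One application of the Fejer inequality then shows that, outside the degenerate case, all late directions lie in a half-space at a positive distance from the origin. This contradicts the stepsize rule.

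Several ingredients are classical. Lemmas 1 and 2 adapt the usual analysis of subgradient methods with diminishing steps [4] and of quasi-Fejer sequences [5]. Related convergence results for nonadaptive steps are given in [1, 6]. Moving the comparison point inside the feasible set is the standard device for Fejer monotone sequences whose target has an interior point [7, Chapter 5]. For undisturbed sequences, the relation between step directions and the normal cone is studied in [8].

## 1. BASIC CONCEPTS AND NOTATION

Throughout, $E$ is a finite-dimensional Euclidean space with inner product $xy$ and closed unit ball $B$. The feasible set $X\subset E$ is nonempty, closed, and convex. We write $\operatorname{co}$ and $\operatorname{aff}$ for the convex and affine hulls and $\operatorname{dist}$ for the distance to a set. For $x\in X$, let
$$N_X^+(x)=\{p:\ p(y-x)\ge 0\ \text{ for all } y\in X\}.$$
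The only fact needed from convex analysis is that the relative interior of $X$, that is, its interior in $\operatorname{aff}X$, is dense in $X$ [9, Section 6].

## 2. PRELIMINARY RESULTS

### 2.1. Fejer Mappings and Attractants

The following definitions are those of [1, 3].

**Definition 1.** A mapping $F:E\to E$ is *Fejer* with respect to $X$ if $\|F(x)-v\|\le\|x-v\|$ for all $x\in E$ and $v\in X$. It is *locally strong* if, in addition, each $y\notin X$ has a neighborhood $U$ and a number $\alpha\in[0,1)$ such that $\|F(x)-v\|\le\alpha\|x-v\|$ for all $x\in U$ and $v\in X$.

**Definition 2.** A mapping $G:E\to2^E$ is a *strong local attractant* of $Z\subset X$ if each $y\in X\setminus Z$ has a neighborhood $U$ and a number $\delta>0$ such that $g(z-x)\ge\delta$ for all $x\in U$, $g\in G(x)$, and $z\in Z$.

The following assumption is in force in Sections 2 and 3.

**Assumption H.** The mapping $F$ is locally strong Fejer with respect to $X$. The mapping $G$ has nonempty values contained in $CB$ for some $C>0$, and it is a strong local attractant of a nonempty set $Z\subset X$.

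The set $Z$ is closed, since Definition 2 gives $\operatorname{dist}(y,Z)\ge\delta/C$ for $y\in X\setminus Z$. The setting of [3] is the case where $Z$ is the stationary set
$$X_*=\{x\in X:\ 0\in G(x)+N_X^+(x)\}.$$
Theorem 4 of [3] says only "attractant," but its proof uses both the number $\delta$ of Definition 2 and the nonemptiness of $X_*$. Section 4.2 shows that the weaker notion of attractant is insufficient.

### 2.2. Processes with Diminishing Steps

Consider the process
$$x^{k+1}=F(x^k+\lambda_kg^k),\qquad g^k\in G(x^k),\quad \lambda_k>0. \tag{1}$$
For every $v\in X$,
$$\|x^{k+1}-v\|\le\|x^k+\lambda_kg^k-v\|\le\|x^k-v\|+C\lambda_k. \tag{2}$$
Put $\rho(x)=\operatorname{dist}(x,Z)$ and $\rho_k=\rho(x^k)$. By (2), $\rho_{k+1}\le\rho_k+C\lambda_k$.

**Lemma 1.** *Let $\lambda_k\to0$, and let $K$ be a compact set disjoint from $Z$. Then there is $\gamma>0$ such that*
$$\rho_{k+1}^2\le\rho_k^2-\gamma\lambda_k \tag{3}$$
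*for all sufficiently large $k$ with $x^k\in K$.*

**Proof.** By compactness, it suffices to treat a small neighborhood of one point $y\notin Z$. Let $x^k$ lie in this neighborhood, and let $z\in Z$ be nearest to $x^k$.

If $y\in X$, squaring the first inequality in (2) with $v=z$ gives $\rho_{k+1}^2\le\rho_k^2-2\delta\lambda_k+C^2\lambda_k^2$. If $y\notin X$, Definition 1 gives $\rho_{k+1}\le\alpha(\rho_k+C\lambda_k)$ for large $k$, where $\alpha<1$ and $\rho_k\ge\rho(y)/2>0$. Since $\lambda_k\to0$, (3) follows in both cases. ∎

**Lemma 2.** *Let $\lambda_k\to0$, and let $\{x^k\}$ have a limit point $x'\notin Z$. Then (3) holds, with some $\gamma>0$, for all $k$ from some index $N$ on. Moreover, $\sum\lambda_k<\infty$, $x'\in X$, and $x^k\to x'$.*

**Proof.** Put $r=\rho(x')/3$ and $K=\{x:\ r\le\rho(x)\le4r\}$. Suppose first that $Z$ is bounded, so that $K$ is compact. Choose $N$ with $\rho_N\le4r$ so large that, for $k\ge N$, we have $C\lambda_k\le r$ and (3) holds whenever $x^k\in K$.

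Take any $n>N$ with $\|x^n-x'\|<r$; then $\rho_n>2r$. Let $j\ge N$ be the least index such that $\rho_k\ge r$ for $j\le k\le n$. Either $j=N$, or $\rho_{j-1}<r$ and hence $\rho_j<2r$. In both cases $x^j\in K$. By induction using (3), the points $x^j,\dots,x^n$ lie in $K$ and $\rho_j\ge\rho_n>2r$. Hence $j=N$. Since $n$ can be arbitrarily large, (3) holds for all $k\ge N$.

If $Z$ is unbounded, only the choice of $K$ changes. In this case $X=E$, because a point $y\notin X$ would give $(1-\alpha)\|y-v\|\le\|y-F(y)\|$ for all $v\in X$. Thus $F$ is the identity. Let $R$ be the set of limit points of $z/\|z\|$ as $\|z\|\to\infty$ with $z\in Z$. Add to the definition of $K$ the constraints $e(x-x')\le r$ for $e\in R$. The new set is compact: if $y^i\in K$, $\|y^i\|\to\infty$, and $y^i/\|y^i\|\to e$, then $e\in R$ and $e(y^i-x')\to\infty$, which is impossible. For $x^k\notin Z$, dividing $g^k(z-x^k)>0$ by $\|z\|$ and passing to the limit gives $eg^k\ge0$, so $ex^k\le ex^{k+1}$ for all $e\in R$. Therefore, $x^j,\dots,x^{n-1}$ inherit the added constraints from $x^n$, and the preceding paragraph applies.

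Summing (3) gives $\sum\lambda_k<\infty$. By (2), $\|x^k-v\|$ then converges for each $v\in X$, necessarily to $\|x'-v\|$. If $x'\notin X$, Definition 1 applied along a subsequence tending to $x'$ gives $\|x'-v\|\le\alpha\|x'-v\|$, which is absurd. So $x'\in X$, and the choice $v=x'$ yields $x^k\to x'$. ∎

## 3. METHOD FOR ADAPTIVE STEPSIZE CONTROL

Define the directions and their convex hulls by
$$d^k=(x^{k+1}-x^k)/\lambda_k,\qquad D(i,j)=\operatorname{co}\{d^i,\dots,d^j\}.$$
Fix $\lambda_0>0$, $q\in(0,1)$, and positive numbers $\theta_m\to0$. The rule of [2, 3] divides the iterations into stages by indices $0=k_0<k_1<\cdots$ such that
$$\begin{gathered}
\lambda_k=q^m\lambda_0\quad\text{and}\quad 0\notin D(k_m,k)+\theta_mB\qquad\text{for } k_m\le k<k_{m+1},\\
0\in D(k_m,k_{m+1})+\theta_mB.
\end{gathered} \tag{4}$$
If the test in the second line is never passed, stage $m$ is endless.

In (4), the last tested direction already uses the reduced multiplier. One may instead reduce the multiplier, and restart the hull, at the iteration following a successful test. The proofs below apply without change to this *delayed* version.

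**Lemma 3.** *If a sequence generated by (1) and (4) has a limit point, then every stage ends, and so $\lambda_k\to0$.*

**Proof.** If stage $m$ is endless, then for every $k>k_m$ the vector
$$\frac{x^k-x^{k_m}}{\lambda_{k_m}(k-k_m)}=\frac{d^{k_m}+\dots+d^{k-1}}{k-k_m} \tag{5}$$
belongs to $D(k_m,k)$ and so has norm greater than $\theta_m$. But it tends to zero along any convergent subsequence of $\{x^k\}$. ∎

Put $h_k=\operatorname{dist}(x^k,\operatorname{aff}X)$.

**Theorem 1.** *Let Assumption H hold, and let $\{x^k\}$ be generated by (1) and (4). Then either all limit points of $\{x^k\}$ belong to $Z$, or $\sum\lambda_k<\infty$, the sequence converges to a point of $X\setminus Z$, and*
$$\limsup_{k\to\infty}\frac{h_k^2-h_{k+1}^2}{\lambda_k}>0. \tag{6}$$

**Proof.** Let $x'\notin Z$ be a limit point. By Lemmas 3 and 2, every stage ends, $\sum\lambda_k<\infty$, and $x^k\to x'\in X$. In particular, $h_k\to0$. It remains to prove (6).

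Fix $z\in Z$. By Definition 2, $g^k(z-x^k)\ge\delta>0$ for large $k$. Choose $v$ in the relative interior of $X$ with $C\|v-z\|<\delta/2$, and put $p=v-x'$. Then $pg^k\ge\delta/2$ for large $k$.

Let $u^k$ be the projection of $x^k$ onto $\operatorname{aff}X$. The points $u^k+p$ lie in $\operatorname{aff}X$ and tend to $v$, so they belong to $X$ for large $k$. Apply the Fejer inequality at these points:
$$\|x^k+\lambda_kd^k-u^k-p\|^2\le\|x^k+\lambda_kg^k-u^k-p\|^2 .$$
Expanding the squares and using $p(x^k-u^k)=0$, we obtain
$$2\lambda_k\,p(d^k-g^k)\ \ge\ \|x^{k+1}-u^k\|^2-\|x^k+\lambda_kg^k-u^k\|^2\ \ge\ h_{k+1}^2-(h_k+C\lambda_k)^2 .$$
Consequently,
$$pd^k\ \ge\ \frac\delta2-\frac{h_k^2-h_{k+1}^2}{2\lambda_k}-Ch_k-\frac{C^2\lambda_k}{2}.$$
If (6) fails, then $pd^k\ge\delta/4$ for all large $k$. Hence $pd\ge\delta/4$ for all $d\in D(k_m,k_{m+1})$ when $m$ is large. By (4), one such $d$ has norm at most $\theta_m$. Thus $\theta_m\|p\|\ge\delta/4$, which contradicts $\theta_m\to0$. ∎

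The corrected form of [3, Theorem 4] is the following statement with $Z=X_*$.

**Theorem 2.** *Let Assumption H hold, and let $\{x^k\}$ be generated by (1) and (4). All limit points of $\{x^k\}$ belong to $Z$ if at least one of the following conditions is satisfied:*

*(a) $X$ has an interior point;*

*(b) the sequence $\{d^k\}$ is bounded;*

*(c) $\operatorname{dist}(F(x),X)\le\beta\operatorname{dist}(x,X)$ on a neighborhood of $X$, where $0\le\beta<\sqrt q$.*

**Proof.** Otherwise, Theorem 1 gives $\lambda_k\to0$, $x^k\to x'\in X$, and (6). Each of the three conditions contradicts (6).

In case (a), $h_k=0$ for all $k$.

In case (b), $h_k^2-h_{k+1}^2\le2h_k(h_k-h_{k+1})\le2h_k\lambda_k\|d^k\|=o(\lambda_k)$.

In case (c), put $a_k=\operatorname{dist}(x^k,X)/\sqrt{\lambda_k}$. Since $\lambda_{k+1}\ge q\lambda_k$, we have $a_{k+1}\le(\beta/\sqrt q)(a_k+C\sqrt{\lambda_k})$ for large $k$. Hence $a_k\to0$ and $h_k^2\le a_k^2\lambda_k=o(\lambda_k)$. ∎

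Condition (a) includes the unconstrained case $X=E$. Condition (c) holds for every $q$ when $F$ takes its values in $X$, as the projection onto $X$ does.

The additional conditions can be dropped if the test is applied to the mean (5) instead of the whole convex hull. Tests based on the progress made over a block of iterations have long been used in stochastic quasigradient methods (see, e.g., [10]).

**Theorem 3.** *Let Assumption H hold. In (1), let $\lambda_k=q^m\lambda_0$ for $k_m\le k<k_{m+1}$, where $k_0=0$ and $k_{m+1}$ is the first $k>k_m$ for which the vector (5) belongs to $\theta_mB$. Then all limit points of $\{x^k\}$ belong to $Z$.*

**Proof.** Suppose that there is a limit point outside $Z$. As in Lemma 3, every stage ends, so Lemma 2 applies. Put $T_m=\lambda_{k_m}(k_{m+1}-k_m)$. Summing (3) over a stage with $k_m\ge N$ gives
$$\gamma T_m\le\rho_{k_m}^2-\rho_{k_{m+1}}^2\le2\rho_N\|x^{k_{m+1}}-x^{k_m}\|\le2\rho_N\theta_mT_m .$$
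This contradicts $\theta_m\to0$. ∎

## 4. COUNTEREXAMPLES

### 4.1. Convergence to a Nonstationary Point

Let $E=\mathbb R^2$, with points $x=(s,t)$, and let $P$ be the projection of $\mathbb R$ onto $[0,1]$. Define
$$X=[0,1]\times\{0\},\qquad G(x)=\{(1,0)\},\qquad F(s,t)=\Bigl(P\bigl(s-\tfrac14\min\{t^2,1\}\bigr),\,-\tfrac t2\Bigr).$$
The underlying problem is to maximize $s$ on a segment, and $X_*=\{(1,0)\}$. The mapping $G$ is constant. It is a strong local attractant of $X_*$, since $g(z-x)=1-s$. The mapping $F$ is Lipschitz continuous.

To check that $F$ is locally strong Fejer, take $v=(a,0)\in X$ and let $s'$ be the first coordinate of $F(s,t)$. The numbers $s'$, $Ps$, and $a$ lie in $[0,1]$, and $|s'-Ps|\le t^2/4$. Hence
$$(s'-a)^2\le(Ps-a)^2+t^2/2\le(s-a)^2-(s-Ps)^2+t^2/2 .$$
Adding $t^2/4$ and writing $\sigma=\operatorname{dist}(x,X)$, we get $\|F(x)-v\|^2\le\|x-v\|^2-\sigma^2/4$. Since $\|x-v\|\le\sigma+1$, it follows that
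$$\|F(x)-v\|^2\le\Bigl(1-\frac{\sigma^2}{4(\sigma+1)^2}\Bigr)\|x-v\|^2 .$$
The factor is continuous in $x$ and less than 1 outside $X$. So Assumption H and all hypotheses of [3, Theorem 4] hold.

Take $x^0=(1/2,1)$, $\lambda_0=q=1/4$, and any positive $\theta_m\to0$ with $\theta_m<6$. For $\lambda_k=4^{-k-1}$, induction in (1) gives
$$x^k=\bigl(1/2,\ (-1/2)^k\bigr),\qquad d^k=\bigl(0,\ -6(-2)^k\bigr).$$
We have $\|d^k\|\ge6$ and $2d^k+d^{k+1}=0$, so (4) is satisfied with $k_m=m$. The sequence is bounded and converges to $(1/2,0)\notin X_*$. Thus [3, Theorem 4] is false.

The delayed version fails as well. Keep $x^0$ and $\theta_m$, and take $\lambda_0=1/8$ and $q=1/16$. By induction, stage $m$ starts at a point $(s,t)$ with $t=4^{-m}$ and multiplier $t^2/8$. It consists of two steps, with the opposite directions $(-1,-12/t)$ and $(1/2,6/t)$, and it decreases $s$ by $t^2/16$. The limit is $(13/30,0)\notin X_*$.

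The first run shows where the argument of [3] breaks down. Put $\bar x^k=x^k+\lambda_kg^k$. The proof of Lemma 2 in [3] places $\bar x^k-F(\bar x^k)$ near the normal cone and then uses this inclusion after division by $\lambda_k$. Here the quotient is $(1,6(-2)^k)$, which stays at distance 1 from $N_X^+(1/2,0)=\{0\}\times\mathbb R$. The proof of Theorem 4 in [3] also bounds the step length by a constant times the multiplier. Lipschitz continuity gives such a bound when $x^k\in X$, but the present directions are unbounded.

Finally, the mapping $F$ satisfies the distance estimate in condition (c) with $\beta=1/2$, which equals $\sqrt q$ in the first run. So the strict inequality in that condition cannot be relaxed.

### 4.2. Attractants That Are Not Strong

The weaker notion of attractant in [3] requires only $g(z-x)\ge0$ for $x\in X\setminus Z$. Let $X=B\subset\mathbb R^2$, let $F$ be the projection onto $B$, and let $G(x)=\{JF(x)\}$, where $J$ is the rotation by a right angle. Then $X_*=\{0\}$ and $g(0-x)=0$ on $X$, so $G$ is a bounded continuous attractant in the weaker sense. If $\|x^0\|=1$, then $\|x^k\|=1$ for all $k$, whatever the multipliers. No limit point is stationary, although conditions (a)–(c) all hold.

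## CONCLUSIONS

For a locally strong Fejer mapping and a bounded strong attractant of a nonempty stationary set, the adaptive rule of [2, 3] can produce a nonstationary limit point only when the feasible set has empty interior, the multipliers are summable, and the directions are unbounded. This case does occur, so the theorem of [3] requires a correction. Any of the conditions of Theorem 2 provides one, as does the modified test of Theorem 3. The linear convergence rate observed experimentally in [3] is not addressed here.
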